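\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Wt}{\mathcal{W}_2}
\newcommand{\Pk}{\mathcal{P}_k}
\newcommand{\Ap}{\mathcal{A}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Exponent for Computing the Projection Robust\\ Wasserstein Distance under Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

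\begin{abstract}
The projection robust Wasserstein (PRW) distance is the largest 2-Wasserstein distance between $k$-dimensional projections of two measures on $\R^d$. Riemannian methods find stationary points of this nonconvex problem, whereas its statistical theory concerns the global maximum. We determine how the cost of the global maximum grows with the accuracy when the measures have dimension-free concentration. For fixed $k$, we compute the distance and an optimal subspace within additive error $\epsilon$, using $C(\epsilon)\,d^{\Ot(1/\epsilon^2)}$ samples and operations. No spiked structure is assumed. The result covers all measures with a bounded Poincar\'e or transport constant and all log-concave measures with bounded covariance. The exponent is optimal for the class up to powers of $\log(1/\epsilon)$. This holds unconditionally for statistical query algorithms and, as $\epsilon$ decreases slowly with $d$, for all algorithms under the exponential hardness of learning with errors.
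\end{abstract}

\section{Introduction}
Estimating the Wasserstein distance between two distributions on $\R^d$ can require exponentially many samples. Paty and Cuturi~\cite{PC} and Niles-Weed and Rigollet~\cite{NR} therefore proposed to compare the distributions on the subspace where they differ most. Writing $\mu_U$ for the image of $\mu$ under $x\mapsto U^\top x$, the \emph{projection robust Wasserstein} (PRW) distance is
\begin{equation}\label{eq:prw}
\Pk(\mu,\nu)=\max_{U\in\St(d,k)}F(U),\qquad F(U)=\Wt(\mu_U,\nu_U),
\end{equation}
where $\St(d,k)=\{U\in\R^{d\times k}:U^\top U=I_k\}$. Under transport or Poincar\'e inequalities its sample complexity is polynomial for fixed $k$~\cite{NR,LZ}.

\paragraph{Stationary points and global maxima.} Lin, Fan, Ho, Cuturi and Jordan~\cite{LF} began the computational theory of~\eqref{eq:prw} by showing that Riemannian gradient ascent reaches an approximate stationary point. Huang, Ma and Lai~\cite{HML} improved the rate. The statistical guarantees do not apply to such points, and the global problem is NP-hard in general~\cite{WBX}. Lin et al.\ suggested that global comparisons may be possible for structured data. Mukherjee et al.~\cite{MMG} asked for an efficient global method when $\nu$ is Gaussian. In the other direction, Niles-Weed and Rigollet proved an exponential statistical query lower bound at accuracy inverse polynomial in $d$, and conjectured that efficient estimators suffer from the curse of dimensionality. These works leave open what a prescribed accuracy $\epsilon$ costs.

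\paragraph{The scale of the problem.} We normalize the measures so that 1-Lipschitz functions fluctuate by $O(1)$. The PRW distance between centered measures is then $O(\sqrt k)$, while two samples are typically at distance of order $\sqrt d$. An error proportional to the diameter of the data is thus uninformative. All our errors are absolute.

\paragraph{Contribution.} We show that the exponent of $d$ is $1/\epsilon^2$, up to logarithmic factors.
\begin{enumerate}
\item We solve~\eqref{eq:prw} globally, within $\epsilon$, for any two discrete measures that pass an explicit eigenvalue test (Theorem~\ref{thm:discrete}).
\item Large samples from any exponentially concentrated measure pass this test. Hence PRW between such measures is computable in $C(\epsilon)d^{\Ot(1/\epsilon^2)}$ operations (Theorem~\ref{thm:main}). For each fixed $\gamma>0$, it is also computable in $2^{\epsilon^{-O(1)}}d^{O(\epsilon^{-2-\gamma})}$ operations.
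\item We prove matching lower bounds, already for measures with a bounded log-Sobolev constant (Theorems~\ref{thm:sq} and~\ref{thm:lwe}).
\end{enumerate}
The algorithm grows a subspace of dimension independent of $d$, until the remaining part of an optimal projection acts as independent Gaussian noise. Two difficulties govern the exponent. First, polynomials approximate Lipschitz functions very slowly under exponential tails. We avoid this by using polynomials only on the remaining part. Second, cumulants of order $j\approx1/\epsilon^2$ matter even when they are as small as $\epsilon^j$. Lemmas~\ref{lem:corr} and~\ref{lem:range} detect them at a cost determined by their $j$th roots.

\paragraph{Related techniques.} Variance bounds for Appell polynomials under a Poincar\'e inequality appear in~\cite{KS,LL}, and related cumulant bounds for log-concave measures appear in~\cite{BKL}. The certificates in~\cite{KS,DHPT} bound directional moments up to constant factors. We borrow random contraction from tensor decomposition~\cite{MSS}, and reduction to a small subspace plus a Gaussian remainder from proper learning~\cite{DKKTZ}. Our normal approximation uses a condition of Zaitsev's type~\cite{Za} and an Edgeworth correction as in~\cite{Bo}. Lemma~\ref{lem:replace} is modeled on the convexity of essential numerical ranges~\cite{LP}. The lower bounds adapt the arguments of~\cite{BFJ} and~\cite{GVV,BD}; see also~\cite{DKS}. Projection pursuit with a sample size proportional to $d$ is a different problem, studied in~\cite{HSS}.

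\paragraph{Organization.} Section~\ref{sec:model} introduces the measures and the condition under which a remainder is Gaussian. Section~\ref{sec:alg} presents and analyzes the algorithm. Section~\ref{sec:lower} contains the lower bounds.

\paragraph{Notation.} The integer $k\le d$ is fixed, implicit constants depend only on $k$, and $\epsilon$ is smaller than a constant depending on $k$. We write $\poly$ for a quantity at most $\epsilon^{-O(1)}$, and $\Ot$ hides powers of $\log(1/\epsilon)$ only. We count real arithmetic operations, allow Gaussian draws and elementary functions, and charge polynomial cost for a singular value decomposition.

A tensor $T$ of order $j$ is a $j$-linear form on $\R^d$. We put $T(b)=T(b,\dots,b)$ and $u^l=u^{\otimes l}$, and $T[M]$ is the contraction of the last slots of $T$ with $M$. For a nonempty proper set $I$ of slots, $\|T\|_I$ is the operator norm of the unfolding whose rows are indexed by $I$. Left singular vectors of a tensor refer to $I=\{1\}$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ denote the Euclidean or operator norm, the Frobenius norm and the $L^p$ norm.

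We use two facts about a standard Gaussian vector $g$. Hypercontractivity gives $\|f(g)\|_p\le(p-1)^{l/2}\|f(g)\|_2$ for $p\ge2$ and scalar or vector polynomials $f$ of degree $l$. Cauchy--Schwarz gives
\begin{equation}\label{eq:shift}
\Prob(g\in\mathcal E)\ \ge\ e^{-\|v\|^2}\,\Prob(g+v\in\mathcal E)^2 .
\end{equation}

\section{Projections of Concentrated Measures}\label{sec:model}

\subsection{Model and parameters}
\begin{definition}
The law of $X$ is \emph{concentrated} if $\mathrm{Cov}(X)\preceq I$ and $\E e^{|f(X)-\E f(X)|}\le4$ for every 1-Lipschitz $f:\R^d\to\R$.
\end{definition}
The following laws are concentrated after division by $C\sigma$, with $C$ universal:
\begin{itemize}
\item laws with Poincar\'e constant at most $\sigma^2$~\cite{GM}, including $\sigma$-Lipschitz images of a standard Gaussian;
\item laws satisfying a transport inequality $T_p(\sigma^2)$ with $p\ge1$~\cite{BG}, the assumption of~\cite{NR};
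\item log-concave laws with covariance at most $\sigma^2I$. Their Poincar\'e constant is $O(\sigma^2)$ by the recent proof of the Kannan--Lov\'asz--Simonovits conjecture~\cite[Theorem~1.1]{BKL}, which we use only here.
\end{itemize}
Throughout, $L=\lceil2\log(1/\epsilon)\rceil$ and
\[
\tau=\frac{\epsilon}{L},\quad R=\frac L\tau,\quad \beta=\frac{\tau}{L^6},\quad \eta=\frac{\tau}{L^{12}},\quad m=2\lceil LR^2\rceil,\quad \delta=e^{-20kL},\quad \zeta=\delta^{3m}.
\]
Thus $m=\Ot(\epsilon^{-2})$, both $R$ and $1/\eta$ are at most $e^L$, and every $O(\tau)$ error is below $\epsilon/2$. The first lemma converts Fourier estimates into transport estimates.

\begin{lemma}\label{lem:smooth}
Let $f,g\in L^1(\R^k)$ satisfy $\int\|y\|^4(|f|+|g|)\le e^L$.
\begin{itemize}
\item[(a)] If $\|\hat f-\hat g\|_1\le e^{-14kL}$, then $\|f-g\|_1\le e^{-10L}$.
\item[(b)] If $f,g$ are probability densities and $\|f-g\|_1\le e^{-9L}$, then $\Wt(f,g)\le\tau$.
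\item[(c)] If two laws on $\R^k$ have fourth moments $O(L^4)$, and their characteristic functions differ by at most $e^{-16kL}$ on $\{\|\xi\|\le R\}$, then their $\Wt$ distance is $O(\tau)$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), use Fourier inversion on the ball of radius $e^{3L}$ and the fourth moment outside it. Each part contributes at most $e^{-11L}$. For (b), apply Cauchy--Schwarz to $\Wt^2(f,g)\le2\int\|y\|^2|f-g|$~\cite[Theorem~6.15]{Vi}. For (c), convolve both laws with $N(0,\tau^2I)$, which moves each by at most $\sqrt k\tau$. The resulting Fourier transforms are at $L^1$ distance at most $(e^{-16kL}+2e^{-L^2/4})\int e^{-\tau^2\|\xi\|^2/4}d\xi\le e^{-14kL}$, so (a) and (b) apply.
\end{proof}

\subsection{Regular measures}
Given a measure with all moments finite, let $X$ follow its centered version and let $\Sigma$ be its covariance. Define symmetric \emph{cumulant tensors} $K_j$ and \emph{Appell tensors} $\Ap_p(y)$ by the formal series
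\[
K(x)=\log\E e^{\ip xX}=\sum_{j\ge2}K_j(x),\qquad e^{\ip xy-K(x)}=\sum_{p\ge0}\ip{\Ap_p(y)}{x^p}.
\]
Then $\Ap_1(y)=y$ and $\E\Ap_p(X)=0$ for $p\ge1$. Put $\Gamma_{p,q}=\E[\Ap_p(X)\otimes\Ap_q(X)]$. Let $s_l=2^l\tau$ for $0\le l\le\ell$, where $\ell$ is least with $s_\ell\ge2$. Let $E_l$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at most $s_l^2$.

\begin{definition}\label{def:regular}
The measure is \emph{$\epsilon$-regular} if $\Sigma\preceq2I$ and
\[
\|\ip M{\Ap_p(X)}\|_2\le s_l\,(L^2/2)^{p-1}\|M\|_F\qquad\text{for all }l\le\ell,\quad 1\le p\le m,\quad M\in E_l^{\otimes p}.
\]
\end{definition}
Each inequality bounds the top eigenvalue of a compression of $\Gamma_{p,p}$, so regularity of a discrete input can be checked. The case $p=2$ gives $\E\ip uX^4=O(L^4)$ for unit $u$. The factor $s_l$ is what lets us reach the optimal exponent when $\Sigma$ is ill-conditioned.

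\begin{lemma}\label{lem:appell}
Let $X$ be centered and concentrated, and let $s\ge e^{-L}$. Suppose that $\E\ip uX^2\le s^2$ for all unit $u$ in a subspace $E$. Then, with $C_0$ universal,
\[
\|\ip M{\Ap_p(X)}\|_2\le s\,(C_0L)^{p-1}\|M\|_F\qquad(p\ge1,\ M\in E^{\otimes p}).
\]
\end{lemma}
\begin{proof}
Put $\lambda=8L$ and $w_p=s(C_1\lambda)^{p-1}$, where $C_1\ge2$ is chosen below. We prove the bound $w_p\|M\|_F$ by induction. The case $p=1$ is the hypothesis. Let $p\ge2$, let $M$ be symmetric with $\|M\|_F=1$, and put $f=\ip M{\Ap_p}$.

The generating series gives $\nabla^rf=M[\Ap_{p-r}]$. Applying the induction hypothesis to each slice of $M$ yields $\E\|\nabla^rf(X)\|_F^2\le w_{p-r}^2$ for $1\le r<p$. Set $Q^2=\sum_{r=1}^{p-1}\lambda^{2r}w_{p-r}^2$, so that $\lambda^{p-1}s\le Q\le\sqrt2w_p/C_1$. By Markov's inequality, the set
\[
\Omega=\Big\{x:\sum_{r=1}^{p-1}\lambda^{2r}\|\nabla^rf(x)\|_F^2\le2Q^2\Big\}
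\]
has probability at least $1/2$. Expand $f(y)$ around $x\in\Omega$, and write the top derivative as $M(y-x)=(M[y]-\nabla^{p-1}f(x))(y-x)$. This gives
\[
|f(y)-f(x)|\le\big(3Q+\lambda^{p-1}\|M[y]\|_F\big)e^{\|y-x\|/\lambda}.
\]
Let $c$ be a median of $f(X)$ given $X\in\Omega$. The sets $\Omega_\pm=\Omega\cap\{\pm(f-c)\ge0\}$ have probability at least $1/4$. With $\rho=\max_\pm\mathrm{dist}(X,\Omega_\pm)$, we obtain
\[
|f(X)-c|\le\big(3Q+\lambda^{p-1}\|M[X]\|_F\big)e^{\rho/\lambda}.
\]
Each $h=\mathrm{dist}(X,\Omega_\pm)$ vanishes with probability at least $1/4$. Concentration therefore gives $e^{\E h}\le16$, and then $\E e^\rho\le128$. We also have $\E\|M[X]\|_F^2\le s^2$. Concentration of linear forms and Minkowski's inequality give $\E\|M[X]\|_F^4\le C$. Splitting according to whether $\rho\le\lambda$,
\[
\E\|M[X]\|_F^2e^{2\rho/\lambda}\le e^2s^2+C\big(\E e^{\rho/2}1_{\rho>\lambda}\big)^{1/2}\le e^2s^2+C'e^{-2L}\le C''s^2 .
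\]
Since $\E f(X)=0$, it follows that $\|f(X)\|_2\le\|f(X)-c\|_2\le C_2Q$, with $C_2$ independent of $C_1$. Taking $C_1\ge\sqrt2C_2$ closes the induction.
\end{proof}

\begin{lemma}\label{lem:sample}
There is $n_0=e^{\poly}d^{O(m)}$ with the following property. If $\mu$ is concentrated and $n\ge n_0$, then with probability at least $0.99$ the empirical measure $\mu_n$ is $\epsilon$-regular and $\Pk(\mu_n,\mu)=O(\tau)$.
\end{lemma}
\begin{proof}
Assume that $\mu$ is centered. For $p\le m$, each entry of $\Gamma_{p,p}$ is a polynomial in the moments of order at most $2m$, with degree $O(m)$ and sum of absolute coefficients $e^{\poly}$. The corresponding $d^{O(m)}$ monomials have second moments at most $e^{\poly}$. By Chebyshev's inequality, with probability $0.995$ the sample mean has norm at most $1$, and every empirical $\Gamma_{p,p}$ is within $\tau^2$ of the true one in Frobenius norm.

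On this event the empirical covariance is at most $2I$, and the true variance on the empirical space $E_l$ is at most $2s_l^2$. Regularity follows from Lemma~\ref{lem:appell}, because $2s_l^2(C_0L)^{2p-2}+\tau^2\le s_l^2(L^2/2)^{2p-2}$ for $p\ge2$. The case $p=1$ is automatic.

Symmetrization and the contraction principle give $\E\sup_{\|w\|\le R}|\hat\mu_n(w)-\hat\mu(w)|=O(R\sqrt{d/n})$. Thus, with probability $0.995$, this supremum is at most $e^{-16kL}$. Apply Lemma~\ref{lem:smooth}(c) to every projection.
\end{proof}

We next show that two slots of each cumulant tensor can be normalized by the variance.

\begin{lemma}\label{lem:white}
For an $\epsilon$-regular measure there is an explicit symmetric matrix $D$ with $\|D\|\le4$ and $\|Db\|^2\le4b^\top\Sigma b+\tau^2\|b\|^2$. For $3\le j\le m$ and $r=j-2$, there is an explicit tensor $T_j$, symmetric in its last $r$ slots, such that
\[
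K_j(b)=L^{5r}\,T_j(Db,Db,b,\dots,b).
\]
Moreover $\|T_j\|_I\le1$ whenever $1\in I$ and $2\notin I$. For all $I$, we have $\|T_j\|_I\le m$ and $\|K_j\|_I\le L^{2j}$.
\end{lemma}
\begin{proof}
We have $e^{K(x+y)-K(x)-K(y)}=1+\sum_{p,q\ge1}\ip{\Gamma_{p,q}}{x^p\otimes y^q}$. Take logarithms and compare terms of bidegree $(p,q)$ with $p+q=j$. This expresses $\binom jpK_j$ as a combination of at most $2^{j-2}$ products $\Gamma_{p_1,q_1}\otimes\dots\otimes\Gamma_{p_i,q_i}$, symmetrized in the $x$-slots and in the $y$-slots. The coefficients have modulus at most one.

By Cauchy--Schwarz, $\Gamma_{p,q}$ has operator norm at most $s_as_b(L^2/2)^{p+q-2}$ on $E_a^{\otimes p}\times E_b^{\otimes q}$. Operator norms multiply under tensor products, and $s_as_b\le16\le(L^2/2)^2$. Hence
\begin{equation}\label{eq:flat}
K_j\text{ has operator norm at most }s_as_bL^{2r}\text{ on }E_a^{\otimes p}\times E_b^{\otimes q}.
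\end{equation}
Since $E_\ell=\R^d$, this gives $\|K_j\|_I\le16L^{2r}$.

Let $P_l$ project onto $E_l\cap E_{l-1}^\perp$, with $E_{-1}=\{0\}$, and put $D=\sum_ls_lP_l$. Let $T_j$ be the symmetrization in the last $r$ slots of
\[
L^{-5r}\sum\frac{K_j(P_{l_1}\cdot,\dots,P_{l_j}\cdot)}{s_{l_1}s_{l_2}} .
\]
The sum runs over all tuples in $\{0,\dots,\ell\}^j$, each rearranged so that $l_1\ge\dots\ge l_j$. The identity for $K_j(b)$ follows from symmetry of $K_j$. There are at most $L^j\le L^{3r}$ terms. If $1\in I$ and $2\notin I$, then~\eqref{eq:flat} with $(a,b)=(l_1,l_2)$ bounds each term by $L^{2r}$. For arbitrary $I$ we lose at most a factor $16/\tau^2\le m$.
\end{proof}

\subsection{Gaussian splittings}
For an $\epsilon$-regular measure and $1\le q\le m$, define the complex tensor $J_q^a=\E[e^{\ii\ip aX}\Ap_q(X)]$. By duality, Definition~\ref{def:regular} gives
\begin{equation}\label{eq:J}
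\|J_q^a\|_F\le L^{2q},\qquad\|J_q^a-J_q^{a'}\|_F\le L^{2q}\|a-a'\|.
\end{equation}

\begin{definition}
A pair of $d\times k$ matrices $(A,B)$ with $\|A\|,\|B\|\le2$ is a \emph{Gaussian splitting} if, for all $x,\xi\in\R^k$ with $\|x\|=1$ and $\|\xi\|\le R$,
\begin{align}
|J_q^{A\xi}(Bx)|&\le\delta^q&&(1\le q\le m),\label{eq:S1}\\
|K_j(Bx)|&\le\beta^{j-2}\big(x^\top B^\top\Sigma Bx+\tau^2\big)&&(3\le j\le m).\label{eq:S2}
\end{align}
\end{definition}

\begin{lemma}\label{lem:split}
Let $(A,B)$ be a Gaussian splitting for an $\epsilon$-regular measure, and let $G_B\sim N(0,B^\top\Sigma B)$ be independent of $X$. Then $\Wt\big((A+B)^\top X,\ A^\top X+G_B\big)=O(\tau)$.
\end{lemma}
\begin{proof}
Put $Z=B^\top X$, $S=B^\top\Sigma B+\tau^2I\preceq9I$, and $|\xi|_S^2=\xi^\top S\xi$. For $\Psi_\xi(z)=\sum_{j=3}^mz^jK_j(B\xi)$, condition~\eqref{eq:S2} gives
\begin{equation}\label{eq:Psi}
|\Psi_\xi(z)|\le2\beta\|\xi\|\,|\xi|_S^2\,|z|^3\qquad\text{when }|z|\beta\|\xi\|\le1/2 .
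\end{equation}

\emph{Step 1: moments of $Z$.} Fix $\|\xi\|\le R$, and let $M_l$ be the Taylor coefficients of $z\mapsto\exp(z^2K_2(B\xi)+\Psi_\xi(z))$. For $l\le m$ we have $M_l=\E\ip\xi Z^l/l!$. On $|z|=4$ the function is bounded by $e^{O(R^2)}\le2^{m/4}$, so $|M_l|\le2^{m/4}4^{-l}$. Since $m$ is even,
\begin{equation}\label{eq:taylor}
\E\Big|e^{\ii\ip\xi Z}-\sum_{l<m}\frac{(\ii\ip\xi Z)^l}{l!}\Big|\le M_m\le2^{-m},\qquad
\E e^{\ii\ip\xi Z}=e^{-K_2(B\xi)+\Psi_\xi(\ii)}+O(2^{-m}).
\end{equation}
The partial sums $\pi_n=\sum_{l<n}\ii^lM_l$ satisfy $|\pi_n|\le2$ for $m/2\le n\le m$, and $|\pi_n|\le2^{m/2}$ for all $n$. Thus $|\pi_{m-q}|\le2^q$ for $1\le q<m$.

\emph{Step 2: independence.} The definition of the Appell tensors gives
\[
\E\Big[e^{\ii\ip{A\xi}X}\sum_{l<m}\frac{(\ii\ip\xi Z)^l}{l!}\Big]=\pi_m\,\E e^{\ii\ip{A\xi}X}+\sum_{q=1}^{m-1}\ii^q\pi_{m-q}\,J_q^{A\xi}(B\xi).
\]
By~\eqref{eq:S1} the last sum has modulus at most $\sum_{q\ge1}(2\delta R)^q$. Let $Z'$ be a copy of $Z$ independent of $X$. By~\eqref{eq:taylor}, the characteristic functions of $A^\top X+Z$ and $A^\top X+Z'$ differ by at most $5\delta R\le e^{-16kL}$ on $\{\|\xi\|\le R\}$. Their $\Wt$ distance is $O(\tau)$ by Lemma~\ref{lem:smooth}(c).

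It remains to prove $\Wt(f,\varphi)=O(\tau)$, where $f$ is the density of $Z$ convolved with $N(0,\tau^2I)$, and $\varphi$ is the density of $N(0,S)$.

\emph{Step 3: a corrected Gaussian.} Write $e^{\Psi_\xi(z)}=1+\sum_{l\ge3}c_l(\xi)z^l$, where $c_l$ is a homogeneous polynomial of degree $l$. Because $\tau\|\xi\|\le|\xi|_S$, the bound~\eqref{eq:Psi} applies on the circle $|z|^{-3}=\beta\|\xi\||\xi|_S^2$. Cauchy's estimate gives
\begin{equation}\label{eq:cl}
|c_l(\xi)|\le e^2\big(\beta\|\xi\||\xi|_S^2\big)^{l/3}\le e^2\big(|\xi|_S/L^2\big)^l .
\end{equation}
Let $h$ be the polynomial for which $g=(1+h)\varphi$ has Fourier transform $e^{-|\xi|_S^2/2}(1+\sum_{l=3}^{L^2}\ii^lc_l(\xi))$.

Choose coordinates with $S=\mathrm{diag}(\sigma_1^2,\dots,\sigma_k^2)$. Write $c_l(\xi)=\sum_{\alpha\in[k]^l}C_\alpha\prod_a\sigma_{\alpha_a}\xi_{\alpha_a}$ with $C$ symmetric. Then $h=\sum_\alpha C_\alpha h_\alpha$, where $h_\alpha$ is the corresponding product of monic Hermite polynomials in the variables $y_i/\sigma_i$. Let $\sigma_\alpha=\min_a\sigma_{\alpha_a}\ge\tau$. Restrict~\eqref{eq:cl} to the coordinates occurring in $\alpha$, where $\|\xi\|\le|\xi|_S/\sigma_\alpha$. Polarization gives $|C_\alpha|\le e^{l+2}(\beta/\sigma_\alpha)^{l/3}$. Since $l\ge3$,
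\[
|C_\alpha|\le e^{l+2}L^{-2l},\qquad\sigma_\alpha|C_\alpha|\le\tau e^{l+2}L^{-2l}.
\]
Define $\|v\|_{-1}=\sup\{\int v\psi\varphi:\int\|\nabla\psi\|^2\varphi\le1\}$. The function $h_\alpha$ is an eigenfunction of $-\Delta+\ip{S^{-1}y}\nabla$ with eigenvalue at least $\sigma_\alpha^{-2}$. Also $\|h_\alpha\|_{L^2(\varphi)}\le\sqrt{l!}\le L^l$. Hence $\|h_\alpha\|_{-1}\le\sigma_\alpha L^l$ and $\|h_\alpha\|_{L^4(\varphi)}\le(\sqrt3L)^l$. Summing over $\alpha$ yields
\begin{equation}\label{eq:h}
\|h\|_{-1}\le\tau,\qquad\|h\|_{L^4(\varphi)}\le1 .
\end{equation}

\emph{Step 4: comparison.} If $|\xi|_S\le L$, then $\|\xi\|\le R$, and~\eqref{eq:taylor} and~\eqref{eq:cl} give $|\hat f-\hat g|=O(e^{-L^2})$. Suppose that $|\xi|_S>L$. Then $|\hat g|\le e^{2+|\xi|_S-|\xi|_S^2/2}$ by~\eqref{eq:cl}. If also $\|\xi\|\le R$, then $|\hat f|\le e^{-|\xi|_S^2/4}+O(2^{-m})$ by~\eqref{eq:Psi} and~\eqref{eq:taylor}. If $\|\xi\|>R$, then $|\hat f|\le e^{-\tau^2\|\xi\|^2/2}$. Integrating gives $\|\hat f-\hat g\|_1=O(R^ke^{-L^2/8})$, so $\|f-g\|_1\le e^{-10L}$ by Lemma~\ref{lem:smooth}(a).

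Let $w$ be the negative part of $1+h$, and put $\omega=\int w\varphi$. Since $f\ge0$, we have $\omega\le e^{-10L}$. H\"older's inequality and~\eqref{eq:h} give $\|w\|_{L^2(\varphi)}\le\omega^{1/3}$. The probability density $\tilde g=(1+h+w)\varphi/(1+\omega)$ satisfies $\|f-\tilde g\|_1\le3e^{-10L}$, so $\Wt(f,\tilde g)\le\tau$ by Lemma~\ref{lem:smooth}(b). Finally, Peyre's inequality~\cite{Pe} states that $\Wt(\tilde g,\varphi)\le2\|\tilde g/\varphi-1\|_{-1}$. By the Gaussian Poincar\'e inequality this is at most $2\tau+6\omega^{1/3}=O(\tau)$.
\end{proof}

\section{Subspace Search by Random Contractions}\label{sec:alg}
Let $\mu,\nu$ be $\epsilon$-regular discrete measures, and let $\Delta$ now denote the difference of their means. Fix $\gamma\in(0,1]$ and put
\[
t=L\big(\eta^{-1-\gamma}\sqrt{\log d}+m^3\eta^{-1-1/\gamma}\big).
\]
Algorithm~\ref{alg} uses three constructions.

\paragraph{The initial space.} Let $\Phi(B)=(B^\top B,\ B^\top\Sigma_\mu B,\ B^\top\Sigma_\nu B)$. Fix a $\delta$-net, of size $\poly$, of the unit sphere in the space of triples of symmetric $k\times k$ matrices. For each $\lambda$ in the net, take eigenvectors for the $N$ largest eigenvalues of the quadratic form $B\mapsto\ip\lambda{\Phi(B)}$ on $\R^{d\times k}$. Here $N=\poly$ is fixed in Lemma~\ref{lem:replace}. The space $V_0$ is spanned by $\Delta$ and all columns of these eigenvectors. If $dk<N$, put $V_0=\R^d$.

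\paragraph{Approximate ranges.} Let $H_i(y)=\E(y+\ii g)^{\otimes i}$ be the Hermite tensor, with $g$ standard Gaussian. For $j=r+2$, let $\mathcal S_j(y)$ be the span of the $\lceil\delta^{-r}\rceil$ leading left singular vectors of each of $T_j[H_1(y)],\dots,T_j[H_r(y)]$. If there are fewer singular vectors, take all of them.

\paragraph{Witnesses.} Fix a $\zeta$-net $\mathcal N$ of the unit sphere of $\R^k$, of size $e^{O(mL)}$. Given a subspace $V$ and $Y\in\R^{d\times k}$, let $a$ range over a $\zeta$-net of the ball of radius $R$ in $V$. The family $\mathcal F(V,Y)$ contains, for each of the two measures:
\begin{itemize}
\item[(i)] the real and imaginary parts of $J_q^a$, for $1\le q\le m$;
\item[(ii)] the symmetrization of $T_j(\Pi D\,\cdot,D\,\cdot,\cdot,\dots,\cdot)$, for $3\le j\le m$ and $x\in\mathcal N$. Here $\Pi$ projects onto the span of $\mathcal S_j(Yx)$ and the $\lceil\delta^{-r}\rceil$ leading left singular vectors of $T_j[a]$.
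\end{itemize}
If $\dim V\le\poly$, then $|\mathcal F(V,Y)|\le e^{\poly}$.

\begin{algorithm}[t]
\caption{Random Contraction Subspace Search}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} discrete measures $\mu,\nu$ and parameters $k,\epsilon,\gamma$.
\STATE If $\|\Delta\|>1/\tau$, return any $U\in\St(d,k)$ whose range contains $\Delta$.
\FOR{$\lceil\exp(kt^2+\epsilon^{-c})\rceil$ independent trials, with $c=c(k)$ large}
\STATE Draw a standard Gaussian $Y\in\R^{d\times k}$ and set $V\leftarrow V_0$.
\FOR{$\lceil6k/\delta^4\rceil$ rounds}
\STATE Draw $W$ uniformly from $\mathcal F(V,Y)$, and let $q$ be its order.
\STATE Draw independent standard Gaussians $g_1,\dots,g_{q-1}$ and adjoin $W[g_1\otimes\dots\otimes g_{q-1}]$ to $V$.
\ENDFOR
\STATE Evaluate $F$ on a $\zeta$-net of $\{U\in\St(d,k):\mathrm{range}(U)\subseteq V\}$.
\ENDFOR
\STATE \textbf{Output:} the best $\widehat U$ found, and $F(\widehat U)$.
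\end{algorithmic}
\end{algorithm}

\subsection{Technical lemmas}
The first lemma turns an exponentially small tensor correlation into a polynomially small vector correlation, at a cost independent of $d$.

\begin{lemma}\label{lem:corr}
Let $W\ne0$ be a symmetric tensor of order $q\ge1$. Suppose that $\|b\|\le1$ and $|W(b)|\ge\theta^q\|W\|_F$, where $0<\theta\le1$. For independent standard Gaussians $g_i$, the vector $v=W[g_1\otimes\dots\otimes g_{q-1}]$ satisfies $\ip vb^2>\theta^2\|v\|^2/6$ with probability at least $e^{-O(q^2/\theta^2)}$.
\end{lemma}
\begin{proof}
Put $w_l=\|W[b^l]\|_F$. Since $w_q/\theta^q\ge w_0$, the maximum of $w_l/\theta^l$ over $0\le l\le q$ is attained at some $l\ge1$. Shift each of $g_1,\dots,g_{l-1}$ by $\lambda b$, where $\lambda=\sqrt q/\theta$. Under the shifted law, orthogonality of the terms in the multilinear expansion gives $\E\ip vb^2\ge\lambda^{2(l-1)}w_l^2$ and
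\[
\E\|v\|^2=\sum_{i=0}^{l-1}\binom{l-1}i\lambda^{2(l-1-i)}w_{l-1-i}^2\le\frac{\lambda^{2(l-1)}w_l^2}{\theta^2}\Big(1+\frac1q\Big)^{l-1}\le\frac3{\theta^2}\E\ip vb^2 .
\]
Let $\Xi=\ip vb^2-\theta^2\|v\|^2/6$. By Cauchy--Schwarz and hypercontractivity,
\[
\tfrac12\E\ip vb^2\le\E\Xi\le\E\big[\ip vb^21_{\Xi>0}\big]\le3^q\,\E\ip vb^2\;\Prob(\Xi>0)^{1/2}.
\]
Thus $\Prob(\Xi>0)\ge9^{-q}/4$ under the shifted law. The shift has squared norm at most $q^2/\theta^2$, and~\eqref{eq:shift} finishes the proof.
\end{proof}

Cumulant tensors can have Frobenius norm of order $\sqrt d$, so Lemma~\ref{lem:corr} is not directly useful for them. The next lemma confines their relevant part to a space of dimension independent of $d$. One vector $y$ serves all orders and all rounds, so its cost is paid only once.

\begin{lemma}\label{lem:range}
Let $u$ be a unit vector, let $g$ be standard Gaussian, and let $3\le j=r+2\le m$. Let $P$ project onto $\mathcal S_j(tu+g)$. With probability at least $1-2me^{-m^2}$,
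\begin{equation}\label{eq:range}
\|(I-P)\,T_j[u^r]\|\le2(4\eta)^r .
\end{equation}
\end{lemma}
\begin{proof}
Write $T=T_j$ and $Z_l=t^{-l}T[H_l(g)]$, with $Z_0=T$. We first show that, with the stated probability,
\begin{equation}\label{eq:noise}
\|Z_l\|_{\{1\}}\le\eta^{(1+\gamma)l}\quad(1\le l\le r),\qquad\|Z_l[u]\|_F\le\eta^{(1+1/\gamma)l}\quad(1\le l<r).
\end{equation}
We use the noncommutative Khintchine inequality~\cite[Section~9.8]{Pi}. For $p\ge2$, the Schatten norm $S_p$, and independent standard normals $\chi_i$, it states that
\[
\Big(\E\Big\|\sum_i\chi_iM_i\Big\|_{S_p}^p\Big)^{1/p}\le C\sqrt p\,\Big(\big\|[M_1\ M_2\ \cdots]\big\|_{S_p}+\big\|[M_1^\top\ M_2^\top\ \cdots]\big\|_{S_p}\Big).
\]
As in~\cite{HP}, apply it $l$ times to the $\{1\}$-unfolding of $T[g_1\otimes\dots\otimes g_l]$, for independent Gaussian vectors $g_i$. This produces $2^l$ unfoldings of $T$, each separating slots 1 and 2. They have operator norm at most $1$ and Frobenius norm at most $\sqrt d$, hence $S_p$ norm at most $d^{1/p}$.

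For $g=l^{-1/2}\sum_ig_i$, Wick's formula gives $H_l(g)=l^{l/2}\E[g_1\otimes\dots\otimes g_l\mid g]$. By Jensen's inequality, with $p=m^2+(\log d)/l$,
\[
\big\|\,\|Z_l\|_{\{1\}}\big\|_p\le(2C\sqrt{lp}/t)^ld^{1/p}\le\big(2eC\sqrt{m^3+\log d}\,/t\big)^l .
\]
Next, $\|T[u]\|_F\le\|T\|_{\{j\}}\le m$, so $\E\|Z_l[u]\|_F^2\le l!\,m^2t^{-2l}$. Hypercontractivity bounds the $L^{m^2}$ norm of $\|Z_l[u]\|_F$ by $m(m^{3/2}/t)^l$. Markov's inequality at $e$ times these norms proves~\eqref{eq:noise}.

Assume~\eqref{eq:noise}. The binomial formula for Hermite tensors gives
\[
M_i:=t^{-i}T[H_i(tu+g)]=\sum_{l=0}^i\binom ilZ_l[u^{i-l}]\qquad(1\le i\le r).
\]
Hence $\|M_i-Z_i\|_F\le2^rm$. By Weyl's inequality and the definition of $P$,
\begin{equation}\label{eq:weyl}
\|(I-P)M_i\|_{\{1\}}\le\eta^{(1+\gamma)i}+2^rm\delta^{r/2}\le\eta^{(1+\gamma)i}+\eta^r .
\end{equation}
The terms of $M_r$ with small $l\ge1$ can be much larger than $\eta^r$. We cancel them by extrapolation. Define a linear map from polynomials of degree at most $r$ to matrices by $\mathcal L(z^l)=(I-P)Z_l[u^{r-l}]$. Then
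\[
\mathcal L(1)=(I-P)T[u^r],\qquad\mathcal L((1+z)^i)=(I-P)M_i[u^{r-i}].
\]
By~\eqref{eq:noise} and~\eqref{eq:weyl},
\[
\|\mathcal L(z^l)\|\le\eta^r\ \text{ for }l\ge\frac{\gamma r}{1+\gamma},\qquad\|\mathcal L((1+z)^i)\|\le2\eta^r\ \text{ for }i\ge\frac r{1+\gamma}.
\]
Now use $1=\sum_{l=0}^r\binom rl(-z)^l(1+z)^{r-l}$. If $l\ge\gamma r/(1+\gamma)$, expand the $l$th term in powers of $z$. Otherwise $r-l>r/(1+\gamma)$, and we expand it in powers of $1+z$. Only powers covered by the last display occur, and the absolute values of the coefficients sum to at most $4^r$. This proves~\eqref{eq:range}.
\end{proof}

Fix $U\in\St(d,k)$. Call $Y$ \emph{good} if~\eqref{eq:range} holds for both measures, all $3\le j\le m$ and all $x\in\mathcal N$, with $u=Ux$ and with $P$ the projector onto $\mathcal S_j(Yx)$. If $G$ is a standard Gaussian matrix, a union bound shows that $tU+G$ is good with probability at least $1/2$. By~\eqref{eq:shift},
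\begin{equation}\label{eq:good}
\Prob(G\text{ is good})\ge\tfrac14e^{-kt^2}.
\end{equation}

\begin{lemma}\label{lem:progress}
Let $Y$ be good and $\dim V\le\poly$. Put $A=P_VU$ and $B=U-A$, where $P_V$ projects onto $V$. Suppose that $(A,B)$ fails to be a Gaussian splitting for at least one of the two measures. Then one round increases $\|P_VU\|_F^2$ by more than $\delta^4/6$ with probability at least $e^{-\poly}$.
\end{lemma}
\begin{proof}
We find a unit $x$ and a witness $W\ne0$, of some order $q\le m$, such that $b=Bx$ satisfies
\begin{equation}\label{eq:witness}
|W(b)|\ge\delta^{2q}\|W\|_F .
\end{equation}
If~\eqref{eq:S1} fails at $(q,x,\xi)$, take a net point $a$ within $\zeta$ of $A\xi$. By~\eqref{eq:J}, the real or imaginary part $W$ of $J_q^a$ has $|W(b)|\ge\delta^q/2$ and $\|W\|_F\le L^{2q}$. This gives~\eqref{eq:witness}.

If~\eqref{eq:S2} fails at $(j,x)$, put $T=T_j$ and $u=Ux$. Take the witness $W$ of type (ii) given by net points within $\zeta$ of $x$ and of $Ax$. Goodness of $Y$ and the definition of $\Pi$ give
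\[
\|(I-\Pi)T[u^r]\|\le2(4\eta)^r+r\zeta,\qquad\|(I-\Pi)T[Ax]\|_{\{1\}}\le2m\delta^{r/2}+\zeta\le\eta^r .
\]
Replace $u$ by $b=u-Ax$ one slot at a time. Since $\|u\|,\|b\|\le1$, we get $\|(I-\Pi)T[b^r]\|\le(10\eta)^r$. By Lemma~\ref{lem:white},
\[
|K_j(b)-L^{5r}W(b)|\le(10L^5\eta)^r\|Db\|^2\le\tfrac12\beta^r(b^\top\Sigma b+\tau^2).
\]
Therefore $|W(b)|\ge\frac12L^{-5r}\beta^r\tau^2\ge\delta^j$. Since $\|T\|_{\{1\}}\le1$, we also have $\|W\|_F\le16\sqrt{\mathrm{rank}\,\Pi}\le\delta^{-j}$. This gives~\eqref{eq:witness} with $q=j$.

By Lemma~\ref{lem:corr}, with probability at least $e^{-\poly}$ the round selects $W$ and adjoins a vector $v$ with $\ip vb^2>\delta^4\|v\|^2/6$. Put $v'=v-P_Vv$. Then $\ip{v'}{Ux}=\ip vb$, so the increase $\|U^\top v'\|^2/\|v'\|^2$ exceeds $\delta^4/6$.
\end{proof}

The Gaussian remainder cannot be discarded, because it may have different covariances under $\mu$ and $\nu$. The last lemma reproduces it inside $V_0$.

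\begin{lemma}\label{lem:replace}
For a suitable $N=\poly$, the following holds. Let $\|\Delta\|\le1/\tau$, $V\supseteq V_0$, $A=P_VU$ and $B=U-A$. There is $B'$ with columns in $V_0$ such that $(A,B')$ is a Gaussian splitting for both measures and
\begin{equation}\label{eq:replace}
\|\Phi(B')-\Phi(B)\|+\|A^\top B'\|+\|B'^\top\Delta\|=O(\delta).
\end{equation}
\end{lemma}
\begin{proof}
If $V_0=\R^d$, take $B'=0$. Otherwise, consider centered Gaussian matrices $B'$ with columns in $V_0$ whose covariance $\Omega$, an operator on $\R^{d\times k}$, satisfies $\Omega\preceq(k/N)I$ and $\mathrm{tr}\,\Omega\le k$. The possible values of $\E\Phi(B')$ form a compact convex set $\mathcal K$ of radius $O(1)$.

Let $\lambda$ be a point of the net. The matrix $B$ is orthogonal to the $N$ leading eigenvectors of $\ip\lambda{\Phi(\cdot)}$. Taking $\Omega$ to be $\|B\|_F^2/N$ times the projector onto their span gives $\ip\lambda{\E\Phi(B')}\ge\ip\lambda{\Phi(B)}$. Thus, for every unit $\lambda$, the support function of $\mathcal K$ is at least $\ip\lambda{\Phi(B)}-O(\delta)$. So we may fix $\Omega$ with $\|\E\Phi(B')-\Phi(B)\|=O(\delta)$. The entries of $\Phi(B')$, $A^\top B'$ and $\tau B'^\top\Delta$ have variance $O(1/N)$. For $N\ge\delta^{-4}$, \eqref{eq:replace} therefore holds with probability at least $0.9$, and it implies $\|B'\|\le2$.

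For a unit $x$, let $b'=B'x$ and let $b''$ be an independent copy. Then $\|\ip{b'}{b''}\|_2\le\|\Omega\|_F\le k/\sqrt N$. For a real tensor $W$ of order $q\le m$ and $p=m^2$, Cauchy--Schwarz and hypercontractivity give
\[
\E\,W(b')^p\le\|W|_{V_0}\|_F^p\,\big(\E\ip{b'}{b''}^{pq}\big)^{1/2}\le\|W|_{V_0}\|_F^p\,\big(pqk/\sqrt N\big)^{pq/2}.
\]
Hence $|W(b')|\le\|W|_{V_0}\|_F\,(m^2N^{-1/4})^q$ with probability at least $1-e^{-m^2}$.

Apply this to the real and imaginary parts of $J_q^{A\xi}$, whose norms are at most $L^{2q}$. Apply it also to $K_q$ for $q\ge3$. Here $\|K_q|_{V_0}\|_F\le L^{2q}\sqrt{\dim V_0}$, the ratio $\dim V_0/N$ is at most $\poly$ independently of $N$, and $N^{1/2-q/4}\le N^{-q/12}$. For $N=\poly$ large enough, all the resulting bounds are at most $\delta^q/4$.

Take a union bound over $x$ and $\xi$ in $\zeta$-nets of size $e^{O(mL)}$. When $\|B'\|\le2$, the functions involved are $\delta^{-m}$-Lipschitz in $(x,\xi)$. Since $\delta^j\le\beta^{j-2}\tau^2$, both~\eqref{eq:S1} and~\eqref{eq:S2} follow. All requirements thus hold together with positive probability.
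\end{proof}

\subsection{Main results}
\begin{theorem}\label{thm:discrete}
Let $\mu,\nu$ be $\epsilon$-regular measures with at most $n$ atoms, and let $\gamma\in(0,1]$. With probability at least $0.99$, Algorithm~\ref{alg} returns $\widehat U\in\St(d,k)$ with $F(\widehat U)\ge\Pk(\mu,\nu)-\epsilon/2$. Its number of operations is at most
\[
\exp\big(\epsilon^{-O(1/\gamma)}\big)\;d^{\,\Ot(\epsilon^{-2-2\gamma})}\;n^{O(1)} .
\]
\end{theorem}
\begin{proof}
Writing $\bar\mu,\bar\nu$ for the centered measures, we have
\begin{equation}\label{eq:mean}
F(U)^2=\|U^\top\Delta\|^2+\Wt^2(\bar\mu_U,\bar\nu_U).
\end{equation}
The independent coupling bounds the last term by $4k$. If $\|\Delta\|>1/\tau$, the output therefore has value at least $\|\Delta\|\ge\Pk(\mu,\nu)-2k\tau$. Assume now that $\|\Delta\|\le1/\tau$, and let $U$ be a global maximizer.

Consider a trial in which $Y$ is good. Call a round successful if it starts with $(P_VU,U-P_VU)$ a Gaussian splitting for both measures, or if it increases $\|P_VU\|_F^2$ by more than $\delta^4/6$. We always have $\dim V\le\poly$. By Lemma~\ref{lem:progress}, all rounds are successful with conditional probability at least $e^{-\poly}$. Since $\|P_VU\|_F^2\le k$, some round then starts with a Gaussian splitting $(A,B)$.

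Take $B'$ from Lemma~\ref{lem:replace}. By~\eqref{eq:replace}, $(A+B')^\top(A+B')=I_k+O(\delta)$. The polar factor $U'\in\St(d,k)$ of $A+B'$ is thus within $O(\delta)$ of $A+B'$, and its range lies in the final space $V$. For each measure, the covariances of $G_B$ and $G_{B'}$ differ by $O(\delta)$, so $\Wt(G_B,G_{B'})=O(\sqrt\delta)$. Applying Lemma~\ref{lem:split} to $(A,B)$ and to $(A,B')$ gives
\[
\Wt(\bar\mu_U,\bar\mu_{U'})+\Wt(\bar\nu_U,\bar\nu_{U'})=O(\tau).
\]
Also $B^\top\Delta=0$, so $\|(U-U')^\top\Delta\|=O(\delta/\tau)$. By~\eqref{eq:mean}, $F(U')\ge F(U)-O(\tau)$. As $F$ is $O(1/\tau)$-Lipschitz, the same holds for the nearest point of the net.

By~\eqref{eq:good}, each trial finds such a point with probability at least $\exp(-kt^2-\poly)$. Some trial therefore succeeds with probability at least $0.99$. One trial makes $e^{\poly}$ computations with tensors of order at most $m$ and solves $e^{\poly}$ transportation problems. It costs $e^{\poly}d^{O(m)}n^{O(1)}$ operations. Finally, $kt^2=\Ot(\epsilon^{-2-2\gamma})\log d+\epsilon^{-O(1/\gamma)}$.
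\end{proof}

\begin{theorem}\label{thm:main}
Let $\mu,\nu$ be concentrated measures on $\R^d$, and let $\gamma\in(0,1]$. From independent samples one can compute $\widehat U\in\St(d,k)$ and $\widehat w\in\R$ such that, with probability at least $0.9$,
\[
|\widehat w-\Pk(\mu,\nu)|\le\epsilon,\qquad\Wt(\mu_{\widehat U},\nu_{\widehat U})\ge\Pk(\mu,\nu)-\epsilon .
\]
The number of samples and operations is at most $\exp(\epsilon^{-O(1/\gamma)})\,d^{\,\Ot(\epsilon^{-2-2\gamma})}$. In particular, $\gamma=1/\log(1/\epsilon)$ gives
\[
\exp\big(\epsilon^{-O(\log(1/\epsilon))}\big)\;d^{\,\Ot(1/\epsilon^2)} .
\]
\end{theorem}
\begin{proof}
Draw $n_0$ samples from each measure. By Lemma~\ref{lem:sample}, with probability at least $0.98$ both empirical measures are $\epsilon$-regular, and the empirical objective is uniformly within $O(\tau)$ of the population objective. Apply Theorem~\ref{thm:discrete} to the empirical measures.
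\end{proof}

\begin{remark}
After a constant rescaling, Theorem~\ref{thm:main} applies to all three classes listed in Section~\ref{sec:model}. Taking $\nu=N(0,I_d)$ finds, within $\epsilon$, the least Gaussian $k$-dimensional marginal of $\mu$. This is the global optimization problem of~\cite{MMG}, for concentrated data.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
Let $d^{-1/4}\le\epsilon\le10^{-3}$ and $w=\lfloor(200\epsilon)^{-2}\rfloor$. Let $\nu$ be uniform on $[0,1]^d$. For $z\in\{0,1\}^d$ with exactly $w$ ones and $\lambda\in[1/4,1/2]$, let $\mu_z$ have density $1+\lambda\cos(2\pi\ip zx)$ with respect to $\nu$.

The measure $\nu$ is a $(2\pi)^{-1/2}$-Lipschitz image of a standard Gaussian. By the bounded perturbation principle~\cite{HS}, the log-Sobolev constants of $\nu$ and $\mu_z$ are at most $3/(2\pi)$ times the Gaussian one. These measures are therefore concentrated, and satisfy the Poincar\'e and $T_2$ inequalities with constant one. Project on $z/\sqrt w$ and test against the 1-Lipschitz function $y\mapsto\cos(2\pi\sqrt w\,y)/(2\pi\sqrt w)$. This gives
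\begin{equation}\label{eq:gap}
\Pk(\mu_z,\nu)\ge\frac{\lambda}{4\pi\sqrt w}>3\epsilon .
\end{equation}
Call an algorithm \emph{$\epsilon$-accurate} if it estimates $\Pk$ within $\epsilon$, with probability at least $2/3$, on $(\nu,\nu)$ and on all pairs $(\mu_z,\nu)$. By~\eqref{eq:gap}, it distinguishes $\mu_z$ from $\nu$.

A statistical query with tolerance $\kappa$ returns the mean of a chosen function $\psi:\R^d\to[-1,1]$, up to an adversarial error $\kappa$.

\begin{theorem}\label{thm:sq}
An $\epsilon$-accurate algorithm that makes $Q$ statistical queries with tolerance $\kappa$ satisfies $Q/\kappa^2\ge\frac13\binom dw=d^{\,\Omega(1/\epsilon^2)}$.
\end{theorem}
\begin{proof}
The functions $\cos(2\pi\ip zx)$ are orthogonal in $L^2(\nu)$. By Bessel's inequality, $\sum_z(\E_{\mu_z}\psi-\E_\nu\psi)^2\le1$. Answer every query by $\E_\nu\psi$. For each value of the algorithm's random seed, these answers are valid for all but $Q/\kappa^2$ of the measures $\mu_z$. Distinguishing $\nu$ from a uniformly chosen $\mu_z$ with advantage $1/3$ forces the stated inequality.
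\end{proof}

For unrestricted algorithms we use the exponential hardness of Regev's learning with errors (LWE) problem~\cite{Re}.

\begin{assumption}\label{ass:lwe}
There is $c>0$ such that the following holds for all large $r$. Let $q$ be the least prime above $r^2$, and let $s\in\mathbb Z_q^r$ be uniform. Consider independent samples $(a,\ip as/q+e\bmod1)$, with $a\in\mathbb Z_q^r$ uniform and $e\sim N(0,r^{-2})$. No (possibly nonuniform) algorithm running in time $2^{cr}$ distinguishes them from uniform samples with advantage $2^{-cr}$.
\end{assumption}

\begin{theorem}\label{thm:lwe}
Under Assumption~\ref{ass:lwe}, there are $c',C>0$ such that, for all large $d$ and $d^{-1/4}\le\epsilon\le10^{-3}$, every $\epsilon$-accurate algorithm with sample access has running time
\[
T\ \ge\ d^{\;c'\epsilon^{-2}/\log(\epsilon^{-1}\log d)\;-\;C}.
\]
\end{theorem}
\begin{proof}
The argument is a continuous version of the sparse-secret reduction of~\cite{GVV}, with a noise decomposition as in~\cite{BD}. Put $r=\lfloor w\log d/(10\log(w\log d))\rfloor$ and $\alpha=1/r$. As $d\to\infty$, we have $r\to\infty$ and $w\alpha^2\to0$. Also $q^r\le d^{0.3w}$ and $\binom dw\ge d^{w/2}$.

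Choose $z$ and a matrix $M\in\mathbb Z_q^{d\times r}$ uniformly, once. For each sample, draw independently a uniform $a\in\mathbb Z_q^r$, a vector $v\sim N(0,2\alpha^2I_d)$, and $e\sim N(0,2w\alpha^2)$. Put $e'=e-\ip zv$, which has variance $4w\alpha^2$. Given $z$ and $e'$, the covariance of $v$ is $\alpha^2(2I-zz^\top/w)\succeq\alpha^2I$. We can therefore write $v=v_1+v_2$, where $v_1\sim N(0,\alpha^2I)$ is independent of $(z,v_2,e')$.

Consider $n=10T+100$ pairs $(x,y)$, taken modulo one, generated in one of five ways:
\[
\begin{array}{lll}
\mathsf H_0:&x\text{ uniform},&y=\ip zx+e';\\
\mathsf H_1:&x=Ma/q+v,&y=\ip zx+e'=\ip{M^\top z}a/q+e;\\
\mathsf H_2:&x=Ma/q+v,&y=\ip sa/q+e,\text{ for one uniform }s\in\mathbb Z_q^r;\\
\mathsf H_3:&x=Ma/q+v,&y\text{ uniform and independent};\\
\mathsf H_4:&x\text{ uniform},&y\text{ uniform and independent}.
\end{array}
\]
Retain each $x$ with probability $\frac12+\frac14\cos(2\pi y)$. Under $\mathsf H_0$ and given $z$, the retained points are independent samples of $\mu_z$, with $\lambda=\frac12e^{-8\pi^2w\alpha^2}\in[1/4,1/2]$. Under $\mathsf H_4$ they are samples of $\nu$. In both cases at least $T$ points are retained with probability $0.99$. By~\eqref{eq:gap}, the algorithm distinguishes $\mathsf H_0$ from $\mathsf H_4$ with advantage at least $0.3$.

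Suppose that $(Td)^{C'}\le2^{cr}$, where $C'$ is a large constant covering the cost of the simulations below. The pair $(M,Ma/q+v_1)$ consists of $d$ LWE samples with secret $a$. Replace $Ma/q+v_1$ by a uniform vector, one sample at a time. This bounds the advantage between $\mathsf H_1$ and $\mathsf H_0$ by $n2^{-cr}$, and likewise between $\mathsf H_3$ and $\mathsf H_4$. By the leftover hash lemma~\cite[Lemma~1]{GVV}, $(M,M^\top z)$ and $(M,s)$ are within total variation distance $(q^r/\binom dw)^{1/2}\le d^{-0.1}$. The same then holds for $\mathsf H_1$ and $\mathsf H_2$. Adding independent noise to LWE samples with secret $s$ bounds the advantage between $\mathsf H_2$ and $\mathsf H_3$ by $2^{-cr}$.

These advantages sum to $o(1)$, a contradiction. Hence $T>2^{cr/C'}/d$, which gives the claim.
\end{proof}

\begin{remark}
Theorem~\ref{thm:sq} matches the exponent of Theorem~\ref{thm:main} at every fixed accuracy. Theorem~\ref{thm:lwe} matches it when the accuracy improves slowly with $d$. For example, if $\log\log d=\log^3(1/\epsilon)$, the prefactor in Theorem~\ref{thm:main} is at most $d$, and both bounds are $d^{\,\widetilde\Theta(1/\epsilon^2)}$.

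This quantifies the gap proposed in~\cite{NR}, over the full class of measures satisfying their transport inequality. For a large constant $a$ and $d\to\infty$, a budget of $d^a$ operations achieves error $a^{-1/2}$ up to powers of $\log a$. With $d^a$ statistical queries of tolerance $d^{-a}$, the error is $\Omega(a^{-1/2})$.
\end{remark}

\section{Conclusion}
For fixed $k$ and concentrated measures, the PRW problem can be solved globally within $\epsilon$ with exponent $\Ot(1/\epsilon^2)$ in the dimension. This exponent cannot be improved beyond logarithmic factors by statistical query algorithms or, under exponential LWE, by arbitrary algorithms in the range described above. The algorithm is not practical, since its prefactor is very large. We have not determined the optimal dependence on $k$. Our hard instances are not log-concave, so a smaller exponent remains possible for that subclass.

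\end{document}
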